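# A Sharp Threshold for the Benefit of Bounded Gradients in Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cui, and Lau bounded the convergence error of GenQSGD, a quantized federated learning (FL) algorithm for workers with different capabilities. Their theorem covers smooth non-convex problems whose stochastic gradients have second moment at most $G^2$. This paper studies the smallest error that any algorithm can reach with the same assumptions and resources. We first define a benchmark $C^*$, which known methods essentially attain and which never exceeds the GenQSGD bound. Next, we present SkipQSGD, which replaces random dyadic blocks of iterations by extrapolation. For a fixed target error, it needs a number of global iterations that is sublinear in $L\Delta$, the product of the smoothness constant and the initial gap. Then, we prove a converse for all randomized algorithms and every $G$. With $\rho=\max\{1,C^*\ln(eL\Delta/C^*)/G^2\}$, the minimax error lies between $C^*/\rho$ and $(1+\ln\rho)^2C^*/\rho$, up to absolute constants. It is therefore of order $C^*$ exactly when $G^2$ is at least of order $C^*\ln(eL\Delta/C^*)$.

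## I. Introduction

Much of the data used in machine learning (ML) is collected by wireless devices that cannot afford to upload it. In federated edge learning, these devices, called workers, compute stochastic gradients locally and exchange quantized messages with a server. A designer of such a system needs to know how much accuracy a given amount of computing and communication can buy.

FedAvg [2], PR-SGD [3], and FedPAQ [4] average the results of local stochastic gradient descent (SGD). GenQSGD, due to Li, Cui, and Lau [1], gives every worker its own number of local iterations and every node its own quantizer. The main theorem of [1] bounds its error for I.I.D. data under a second moment bound $G^2$. Later work added aggregation weights [5]. Shadowheart SGD [6] obtains better guarantees from large batches, repeated quantization, and inverse-variance weights. Tyurin [7], [8] showed that such batch methods, together with SGD on a single worker, are nearly optimal when only the variance is bounded. A similar dichotomy for convex problems appears in [9].

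These results do not determine how far the theorem of [1] can be improved, for two reasons. Firstly, all the above guarantees need a number of iterations linear in $L\Delta$, and the best of them make no use of $G$. Secondly, the existing converses do not cover the assumptions of [1]. The lower bounds in [6]–[8], [11], [12] build on the chain function of [10], whose gradients reach order $\sqrt{L\Delta}$. That function is inadmissible when $G^2\ll L\Delta$. In addition, [6] allows gradients only at points chosen by the server, while [7], [8] treat zero-respecting algorithms and lose powers of the logarithm of the number of workers.

This paper addresses both issues. Its contributions are as follows.

- **Algorithm with Sublinear Dependence on the Initial Gap:** For error $\epsilon^2$, SkipQSGD reduces the number of global iterations of the best known methods by a factor $\exp\big(\Omega\big(\frac\epsilon G\sqrt{\ln(L\Delta/\epsilon^2)}\big)\big)$. We know of no earlier guarantee of this kind, even for one worker.
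- **Converse under Bounded Second Moments:** We construct a hard chain of length $T$ whose gradients are $\mathcal O(\sqrt{\ln T})$ instead of $\Theta(\sqrt T)$. It gives a lower bound for all algorithms, all worker parameters, and every $G$.
- **Sharp Threshold:** We locate, up to constants, the value of $G$ below which the known rate can be beaten. Above it, our bounds match up to absolute constants. Below it, a gap remains. This gap is at most the square of a double logarithm whenever the bound of [1] is nontrivial.

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $(a)_+=\max\{a,0\}$. The symbols $\mathcal O$, $\Omega$, and $\Theta$ hide absolute constants only.

## II. System Model

We use the system of [1]. The server has index $0$, and the workers form the set $\mathcal N=\{1,\dots,N\}$. Worker $n$ draws samples of a random variable $\zeta_n$, and $F(\mathbf x;\zeta_n)$ is the loss of the model $\mathbf x\in\mathbb R^D$.

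**Problem 1 (ML Problem).** Let $f(\mathbf x)=\frac1N\sum_{n\in\mathcal N}\mathbb E[F(\mathbf x;\zeta_n)]$. All nodes know the initial model $\mathbf 0$, and $f(\mathbf 0)-\inf f\le\Delta$. Find $\mathbf x^*$ with a small convergence error $\mathbb E\|\nabla f(\mathbf x^*)\|^2$.

**Assumption 1 (Random Quantization).** Node $n\in\{0\}\cup\mathcal N$ has a quantizer $\mathbf Q_n$ with $\mathbb E\,\mathbf Q_n(\mathbf y)=\mathbf y$ and $\mathbb E\|\mathbf Q_n(\mathbf y)-\mathbf y\|^2\le q_n\|\mathbf y\|^2$, where $q_n\ge0$. Each call uses independent randomness.

**Assumption 2 (I.I.D. Samples).** The $\zeta_n$ are independent and have a common law.

**Assumption 3 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 4 (Bounded Variances).** For all $\mathbf x$, $\nabla F(\mathbf x;\zeta_n)$ has mean $\nabla f(\mathbf x)$ and variance at most $\sigma^2$.

**Assumption 5 (Bounded Second Moments).** For all $\mathbf x$, $\mathbb E\|\nabla F(\mathbf x;\zeta_n)\|^2\le G^2$.

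A variance never exceeds a second moment, so we take $0<\sigma\le G$. Assumption 5 implies that $f$ is $G$-Lipschitz.

An *algorithm* runs for $K_0$ global iterations, each with three steps.

1. Worker $n$ makes $K_n\ge1$ successive *queries*. A query returns the average gradient of $B$ fresh samples at a point chosen by the worker.
2. Each worker sends one vector through its quantizer to the server.
3. The server multicasts one vector through $\mathbf Q_0$.

At the end, one node outputs $\mathbf x^*$. Each decision may be any measurable function of the parameters, the node's past observations, and a shared random seed. GenQSGD is one such algorithm.

The *minimax error* $\mathcal E$ is the supremum over $D$ of the infimum over algorithms of the worst-case convergence error. As in [12], the worst case ranges over both losses and quantizers.

Let $K_{\max}=\max_{n\in\mathcal N}K_n$ and $K_\Sigma=\sum_{n\in\mathcal N}K_n$. For step sizes $\gamma^{(1)},\dots,\gamma^{(K_0)}\in(0,1/L]$, put $\Gamma_i=\sum_{k}(\gamma^{(k)})^i$. Theorem 1 of [1] bounds a weighted mean of $\mathbb E\|\nabla f\|^2$ over the averaged local models of GenQSGD by

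$$C_A=\frac{2N\Delta}{K_\Sigma\Gamma_1}+\frac{4G^2L^2K_{\max}^2\Gamma_3}{\Gamma_1}+\frac{L\sigma^2\Gamma_2}{NB\Gamma_1}+\frac{2LG^2\Gamma_2\sum_{n\in\mathcal N}(q_0+q_n+q_0q_n)K_n^2}{K_\Sigma\Gamma_1}.\tag{1}$$

## III. Algorithm Description and Convergence Analysis for SkipQSGD

In this section, we first build SkipQSGD on top of a gradient estimator. Then, we bound its error and compare the bound with (1).

### A. Algorithm Description

The function $H$ below measures how many mini-batches can be pooled in about $t$ global iterations:

$$S(t)=\sum_{n\in\mathcal N}\frac{K_nt^2}{t+q_n},\qquad H(t)=\begin{cases}0,&t<1/K_{\max},\\ K_{\max}t,&1/K_{\max}\le t<1+q_0,\\ \max\{K_{\max}t,S(t)\},&t\ge1+q_0.\end{cases}$$

Both $S(t)/t$ and $H(t)/t$ are nondecreasing. The next lemma adapts the estimator of Shadowheart SGD [6] to this system.

**Lemma 1 (Gradient Estimator).** Let $t\ge1/K_{\max}$. There is a set of nodes that, given a common point $\mathbf x$, can compute a common vector $\mathbf g(\mathbf x)$ with

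$$\mathbb E\,\mathbf g(\mathbf x)=\nabla f(\mathbf x),\qquad\mathbb E\|\mathbf g(\mathbf x)\|^2\le4\|\nabla f(\mathbf x)\|^2+\frac{2\sigma^2}{BH(t)}.\tag{2}$$

They can do so $\lfloor K_0/(6t)\rfloor$ times in succession within $K_0$ global iterations.

*Proof.* If $H(t)=K_{\max}t$, a worker with $K_n=K_{\max}$ works alone and averages $\lceil K_{\max}t\rceil\le2K_{\max}t$ queries.

Otherwise, all nodes take part. Put $m=\lceil t\rceil\le2t$. Then $m\ge q_0$ and $S(m)\ge\max\{H(t),K_{\max}m\}$. Worker $n$ averages $K_nm$ queries and uploads $m$ independent quantizations of the result. Their mean is unbiased and has variance at most

$$\frac{q_n}m\|\nabla f(\mathbf x)\|^2+\frac{\sigma^2}{B\omega_n},\qquad\text{where }\omega_n=\frac{K_nm^2}{m+q_n}.$$

The server combines these means with weights $\omega_n/S(m)$. Since $\omega_nq_n/m\le K_{\max}m\le S(m)$, the combination has variance at most $\|\nabla f(\mathbf x)\|^2+\sigma^2/(BS(m))$. The server multicasts $m$ independent quantizations of it, and $\mathbf g(\mathbf x)$ is their mean. This multiplies the second moment by at most $1+q_0/m\le2$. The procedure takes at most $3m\le6t$ global iterations. ∎

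SkipQSGD has three parameters: the pooling time $t$, a depth $J$, and a skipping probability $\theta$.

> **Algorithm 1: SkipQSGD**
>
> **Input:** $t\ge1/K_{\max}$, an integer $J\ge1$, and $\theta\in[0,1/2]$.
>
> **Procedure** $\mathrm{Move}_0(\mathbf x)$: Return $\mathbf x-\mathbf g(\mathbf x)/(8L)$.
>
> **Procedure** $\mathrm{Move}_{k+1}(\mathbf x)$: Compute $\mathbf y=\mathrm{Move}_k(\mathbf x)$. With probability $\theta$, return $2\mathbf y-\mathbf x$. Otherwise, return $\mathrm{Move}_k(\mathbf y)$.
>
> 1. Draw all coins in advance from the shared seed. Redraw them until they call for at most $2(2-\theta)^J$ gradient estimates.
> 2. Set $\mathbf x=\mathbf 0$. For $k=J-1,\dots,0$, replace $\mathbf x$ by $\mathrm{Move}_k(\mathbf x)$ with probability $1/2$.
> 3. Output $\mathbf x^*=\mathbf x$.

**Remark 1 (Interpretation).** For $\theta=0$, this is essentially SGD with a random output iterate [13]. For $\theta>0$, the second half of a dyadic block is sometimes replaced by a copy of the first, at no computing or communication cost. If the two halves are similar, copying loses little because $f$ is Lipschitz. If they differ, the parallelogram law yields a surplus that pays for occasional copying. This accounting over scales is in the spirit of Jones's traveling salesman theorem [14]. Extrapolation over blocks of a single length appears in slow momentum methods [15].

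### B. Convergence Analysis

Assumptions 1–5 are in force from here on.

**Theorem 1 (Convergence).** If $12t(2-\theta)^J\le K_0$, then SkipQSGD finishes within $K_0$ global iterations, and

$$\mathbb E\|\nabla f(\mathbf x^*)\|^2\le\frac{32L\Delta}{2^J}+\frac{\sigma^2}{BH(t)}+32J\theta^2G^2.\tag{3}$$

*Proof.* See Appendix A. ∎

The first term in (3) corresponds to $2^J$ gradient steps, although only $\mathcal O((2-\theta)^J)$ are computed.

**Remark 2 (Sublinear Number of Global Iterations).** Let $\epsilon^2\le\min\{G^2,L\Delta\}$. Choose $t$ with $BH(t)\ge3\sigma^2/\epsilon^2$, and set $J=\lceil\log_2(96L\Delta/\epsilon^2)\rceil$ and $\theta=\epsilon/(G\sqrt{96J})$. By Theorem 1, the error is at most $\epsilon^2$ once

$$K_0\ge2304\,t\,\frac{L\Delta}{\epsilon^2}\exp\Big(-\frac{\epsilon\sqrt J}{20G}\Big).$$

As $\Delta\to\infty$ with the other parameters fixed, the right side is $o(\Delta/\ln^p\Delta)$ for every $p$. In contrast, (1) requires $K_0$ to grow linearly in $\Delta$.

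To optimize (3) for a given budget, define

$$C^*=\min\Big\{L\Delta,\ \min_{t\ge1/K_{\max}}\Big[\frac{L\Delta t}{K_0}+\frac{\sigma^2}{BH(t)}\Big]\Big\},\tag{4}$$

$$X=\frac{L\Delta}{C^*},\qquad\Lambda=\ln(eX),\qquad\rho=\max\Big\{1,\frac{\Lambda C^*}{G^2}\Big\}.$$

The inner minimum is attained because $H$ is nondecreasing and right-continuous. Note that $1\le X\le K_0K_{\max}$ and $C^*/\rho=\min\{C^*,G^2/\Lambda\}$.

The rate $\mathcal O(C^*)$ corresponds to $\theta=0$. It is essentially what the methods in [6], [7] give in this system, and we do not claim it as new. It serves as our benchmark.

**Theorem 2 (Convergence with Optimized Parameters).** For all parameter values, SkipQSGD with suitable $(t,J,\theta)$, or else the initial model, has error $\mathcal O\big((1+\ln\rho)^2C^*/\rho\big)$.

*Proof.* The initial model has error at most $\min\{G^2,2L\Delta\}$. This is $\mathcal O(C^*/\rho)$ if $X\le576$, so assume $X>576$. Set

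$$t=\frac{\rho K_0}X,\qquad J=\Big\lfloor\log_2\frac{\rho X}{12}\Big\rfloor,\qquad\theta=\frac{4\ln\rho}J.$$

Then $J\ge\log_2(X/24)\ge\Lambda/2$.

If $\theta>1/2$, then $\Lambda<16\ln\rho$. Hence $G^2=\Lambda C^*/\rho\le16(\ln\rho)C^*/\rho$, and the initial model again suffices.

Let $\theta\le1/2$. Then $(2-\theta)^J\le2^Je^{-\theta J/2}\le X/(12\rho)=K_0/(12t)$, so Theorem 1 applies. The minimizer $t^*$ in (4) satisfies $t^*\le K_0/X$ and $\sigma^2/(BH(t^*))\le C^*$. Since $t\ge\rho t^*$, we have $H(t)\ge\rho H(t^*)$. Thus (3) is at most $(769+1024\ln^2\rho)\,C^*/\rho$. ∎

**Lemma 2 (Comparison with GenQSGD).** For every step size sequence in $(0,1/L]$, we have $C^*\le C_A$.

*Proof.* Let $\bar\gamma=\Gamma_1/K_0$ and $t=N/(L\bar\gamma K_\Sigma)\ge1/K_{\max}$. Put $\bar q=\sum_{n\in\mathcal N}q_nK_n/K_\Sigma^2$. Jensen's inequality gives $\Gamma_i/\Gamma_1\ge\bar\gamma^{i-1}$ and $N\sum_nK_n^2\ge K_\Sigma^2$. Since $G^2\ge\sigma^2/B$,

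$$C_A\ge\frac{2L\Delta t}{K_0}+\frac{\sigma^2}B\Big(\frac4{t^2}+\frac1{tK_\Sigma}+\frac{2(q_0+\bar q)}t\Big).$$

It remains to show that the bracket is at least $1/H(t)$. If $t<1+q_0$, then $1/H(t)\le1/t\le1/t^2+q_0/t$. Otherwise $t\ge1$, and the Cauchy–Schwarz inequality gives $1/S(t)\le1/(tK_\Sigma)+\bar q/t^2$. ∎

Thus Theorem 2 is never worse than (1) by more than an absolute constant. It also beats both $C^*$ and the trivial bound $G^2$ by an unbounded factor. For example, when $C^*=G^2$, it gives $\mathcal O(G^2\ln^2(e\Lambda)/\Lambda)$.

## IV. Fundamental Limit of the Convergence Error

In this section, we first state a converse and its consequences. Then, we present the functions behind it.

### A. Converse and Threshold

**Theorem 3 (Converse).** There are absolute constants $c,c'>0$ such that the following holds for all parameter values and all $D\ge c'X^4\ln(2K_0K_\Sigma)$. For every algorithm, there are a loss and quantizers satisfying Assumptions 1–5 and $f(\mathbf 0)-\inf f\le\Delta$ for which

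$$\mathbb E\|\nabla f(\mathbf x^*)\|^2\ge c\,C^*/\rho.$$

*Proof.* See Appendix C. ∎

Theorems 2 and 3 immediately give the main result.

**Corollary 1 (Sharp Threshold).** The minimax error satisfies

$$\Omega(C^*/\rho)\le\mathcal E\le\mathcal O\big((1+\ln\rho)^2C^*/\rho\big).\tag{5}$$

In particular, $\mathcal E=\Theta(C^*)$ if $G^2\ge\Lambda C^*$. Along any sequence of parameter values, $\mathcal E/C^*\to0$ if and only if $G^2/(\Lambda C^*)\to0$.

**Remark 3 (Remaining Gap).** The bound (1) is informative only if $C_A\le G^2$. In that case, Lemma 2 gives $\rho\le\Lambda\le\ln(eK_0K_{\max})$. The two sides of (5) then differ by a factor $\mathcal O\big((1+\ln\ln(eK_0K_{\max}))^2\big)$. We do not know which side is tight for large $\rho$.

**Remark 4 (Many Global Iterations).** Fix all parameters except $K_0$. Then $\Lambda C^*\to0$ as $K_0\to\infty$, so eventually $\rho=1$, however small $G^2/(L\Delta)$ is. For large $K_0$, we get $\mathcal E=\Theta\big(\sqrt{L\Delta\sigma^2/(BK_0K_\Sigma)}\big)$, which involves neither $G$ nor the quantizers. By comparison, the first and last terms of (1) sum to at least $4\sqrt{L\Delta G^2\min_n(q_0+q_n)/K_0}$.

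### B. Hard Functions with Small Gradients

Write points as $\mathbf z=(w,\mathbf x)\in\mathbb R\times\mathbb R^{D-1}$. Let $\mathbf u_1,\dots,\mathbf u_T\in\mathbb R^{D-1}$ be orthonormal, with $T\ge2$. Let $\Pi_\ell$ be the projection onto the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_\ell$. For an absolute constant $\delta\in(0,1/2]$, put $\eta=\delta/\sqrt T$ and $R=8000T/\eta$. We say that $\mathbf z$ *hits* $\mathbf u_\ell$ if

$$\|\mathbf x\|\le2R,\qquad\langle\mathbf u_\ell,\mathbf x\rangle\ge1,\qquad\|\Pi_\ell\mathbf x\|\le34.$$

**Lemma 3 (Hard Functions).** For suitable absolute constants $\delta$ and $c_0$, there are functions $\phi_0,\dots,\phi_T$ on $\mathbb R^D$ such that $\phi_\ell$ does not depend on $\mathbf u_{\ell+1},\dots,\mathbf u_T$ and the following hold.

1. $\nabla\phi_T$ is $c_0$-Lipschitz, $\|\nabla\phi_T\|^2\le c_0\ln(eT)$, and $\phi_T(\mathbf 0)-\inf\phi_T\le4T$.
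2. For odd $\ell$, $\|\nabla\phi_\ell-\nabla\phi_{\ell-1}\|^2\le c_0$ everywhere.
3. Let $\ell\ge1$, and suppose that $\mathbf z$ does not hit $\mathbf u_\ell$. If $\|\mathbf x\|>2R$, or if $|\langle\mathbf u_i,\mathbf x\rangle|\le\eta$ for all $\ell<i\le T$, then $\nabla\phi_T(\mathbf z)=\nabla\phi_\ell(\mathbf z)$.
4. If $\mathbf z$ does not hit $\mathbf u_T$, then $\|\nabla\phi_T(\mathbf z)\|\ge\delta$.

*Proof.* See Appendix B. ∎

The coordinate $w$ acts as a clock. Direction $\mathbf u_j$ blocks the clock only during an interval whose length is proportional to the largest power of two dividing $j$. Only $\mathcal O(\ln T)$ directions block it at any one time, which keeps the gradient small.

Hiding directions behind a maximum goes back to Nemirovski and Yudin [16]. Menart and Nikolov [17] use a norm penalty in a related way, for convex problems with noisy oracles. The random choice of directions in Appendix C follows [10], [11].

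## V. Conclusion

This paper improved the convergence guarantee of [1] under the same assumptions and resources. When $G^2\ge C^*\ln(eL\Delta/C^*)$, the best possible error has order $C^*$ for arbitrary computing and quantization parameters. Well below this threshold, random dyadic skipping beats the known rate. Closing the factor $(1+\ln\rho)^2$ in (5) remains open, as does the minimax error in low dimension.

## Appendix A: Proof of Theorem 1

We first analyze the algorithm with independent coins, that is, without the redrawing in Step 1.

Let $A_k(\mathbf x)$ be the expected squared gradient norm of the output when the loop in Step 2 starts at $\mathbf x$ and runs over $k-1,\dots,0$. Then $A_0(\mathbf x)=\|\nabla f(\mathbf x)\|^2$ and

$$2A_{k+1}(\mathbf x)=A_k(\mathbf x)+\mathbb E\,A_k(\mathrm{Move}_k(\mathbf x)).\tag{6}$$

Let $\mathbf d=\mathrm{Move}_k(\mathbf x)-\mathbf x$. By (2), $\mathbb E\|\mathbf g\|^2\le6G^2$. Induction and Minkowski's inequality then give

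$$(\mathbb E\|\mathbf d\|^2)^{1/2}\le2^k\sqrt6\,G/(8L).\tag{7}$$

Put $\beta_k=L/2^{k+1}$ and $v=\sigma^2/(2BH(t))$. We claim that, for all $\mathbf x$ and $k$,

$$\mathbb E\big[f(\mathbf x+\mathbf d)-f(\mathbf x)+\beta_k\|\mathbf d\|^2\big]\le\frac{2^k}{16L}\big(v+16k\theta^2G^2-A_k(\mathbf x)\big).\tag{8}$$

For $k=0$, smoothness bounds the left side by $-\|\nabla f(\mathbf x)\|^2/(8L)+\mathbb E\|\mathbf g\|^2/(64L)$. So (8) follows from (2).

Assume (8) for $k$. Let $\mathbf d_1$ be the displacement of $\mathrm{Move}_k$ from $\mathbf x$, and let $\mathbf d_2$ be that of $\mathrm{Move}_k$ from $\mathbf x+\mathbf d_1$. For the analysis, we draw $\mathbf d_2$ even when it is skipped. Put

$$\mathbf e=\mathbf d_1-\mathbf d_2,\qquad\Psi(\mathbf d)=f(\mathbf x+\mathbf d)-f(\mathbf x)+\tfrac{\beta_k}2\|\mathbf d\|^2.$$

Add (8) for the two moves. By (6) and the parallelogram law,

$$\mathbb E\Big[\Psi(\mathbf d_1+\mathbf d_2)+\frac{\beta_k}2\|\mathbf e\|^2\Big]\le\frac{2^{k+1}}{16L}\big(v+16k\theta^2G^2-A_{k+1}(\mathbf x)\big).\tag{9}$$

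Since $f$ is $G$-Lipschitz and $\|\cdot\|^2$ is convex,

$$\Psi(2\mathbf d_1)-\Psi(\mathbf d_1+\mathbf d_2)\le(G+2\beta_k\|\mathbf d_1\|)\|\mathbf e\|.$$

The left side of (8) for $k+1$ equals $\mathbb E[(1-\theta)\Psi(\mathbf d_1+\mathbf d_2)+\theta\Psi(2\mathbf d_1)]$. It therefore exceeds the left side of (9) by at most

$$\mathbb E\Big[\theta(G+2\beta_k\|\mathbf d_1\|)\|\mathbf e\|-\frac{\beta_k}2\|\mathbf e\|^2\Big]\overset{(a)}\le\frac{\theta^2}{2\beta_k}\mathbb E(G+2\beta_k\|\mathbf d_1\|)^2\overset{(b)}\le\frac{2^{k+1}\theta^2G^2}L.$$

Here, (a) maximizes over $\|\mathbf e\|$, and (b) uses (7) and $(1+\sqrt6/8)^2<2$. This proves (8) for $k+1$.

At $k=J$ and $\mathbf x=\mathbf 0$, the left side of (8) is at least $-\Delta$. Hence

$$A_J(\mathbf 0)\le16L\Delta/2^J+v+16J\theta^2G^2.$$

The number of gradient estimates depends only on the coins. Its mean is $\frac12\sum_{k<J}(2-\theta)^k\le(2-\theta)^J$. By Markov's inequality, Step 1 conditions on an event of probability at least $1/2$. This at most doubles the expected error, which gives (3). Finally, at most $2(2-\theta)^J\le K_0/(6t)$ estimates are used, so Lemma 1 applies. ∎

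## Appendix B: Proof of Lemma 3

### 1) Construction

Let $\mu=\sqrt{\ln(eT)}$. Fix a smooth function $\psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $0\le\psi'\le2$.

For every integer $j\ge1$, including $j>T$, let $m_j$ be the largest power of two dividing $j$. Define the following functions of $w$:

$$a_j=w-j,\qquad\tau_j=16a_j\Big(1-\frac{a_j}{256m_j}\Big),\qquad\vartheta_j=1-\psi(a_j)+\psi\Big(\frac{a_j}{32m_j}\Big).$$

Then $\tau_j\le1024m_j$ and $0\le\vartheta_j\le1$. Moreover, $\vartheta_j=0$ if $2\le a_j\le32m_j$, and $\vartheta_j=1$ if $a_j\le1$ or $a_j\ge64m_j$. We call $j$ *present* if $\tau_j>1/2$. Only finitely many $j$ are present on any bounded set.

Next, define

$$h(y)=\int_0^y\min\{(s-1)_+,\mu\}\,ds,$$

$$\nu_j(y)=\min\{y,(2\eta-y)_+\}+(y-2000m_j)_+,\qquad\chi_j(y)=2\int_0^y\nu_j(s)\,ds.$$

We have $h'=\min\{\sqrt{2h},\mu\}$ and $y-\frac32\le h(y)\le\frac12(y-1)_+^2$. The function $\nu_j$ is 1-Lipschitz, and $y\nu_j(y)\ge0$. Also, $\chi_j(y)=y^2$ for $y\le\eta$, and

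$$\nu_j(y)^2\le\chi_j(y)\le\min\{y^2,\ \nu_j(y)^2+2\eta^2\}.\tag{10}$$

Fix $\ell\in\{0,\dots,T\}$. Put $y_j=\langle\mathbf u_j,\mathbf x\rangle$ for $j\le\ell$, and $y_j=0$ for $j>\ell$. The *pieces* are

$$P_j=\tau_j-\frac{\vartheta_j\tau_j}{20}\tanh\frac{y_j}{\tau_j}-h(y_j)\quad\text{for present }j,$$

$$P_0=\Big(1+\|\Pi_\ell\mathbf x\|^2+\sum_{j\le\ell}\chi_j(y_j)\Big)^{1/2},\qquad P_\infty=2\|\mathbf x\|-R.$$

Let $M\ge1$ be the maximum of the pieces, and let $\Phi_\ell(\mathbf z)=M-w$. A piece is *active* if it equals $M$.

### 2) Derivatives and smoothing

For present $j$, we have $|\tau_j'|\le16$ and $\tau_j|\vartheta_j'|\le64$. Also, $\tau_j'\ge8$ if $a_j\le64m_j$. Since $|\tanh s-s\operatorname{sech}^2s|\le1$, it follows that

$$|\partial_wP_j|\le20,\qquad\text{and}\qquad\partial_wP_j\ge4\ \text{ if }a_j\le64m_j.\tag{11}$$

For present $j\le\ell$, we have $\nabla_{\mathbf x}P_j=-\mu_j\mathbf u_j$, where

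$$\mu_j=\frac{\vartheta_j}{20}\operatorname{sech}^2\frac{y_j}{\tau_j}+h'(y_j)\in[0,\mu+1].$$

Finally, $\nabla_{\mathbf x}P_0=\mathbf r/P_0$ with $\mathbf r=\Pi_\ell\mathbf x+\sum_{j\le\ell}\nu_j(y_j)\mathbf u_j$. By (10) and $2T\eta^2\le1$,

$$P_0^2-2\le\|\mathbf r\|^2\le P_0^2,\qquad\langle\mathbf r,\mathbf x\rangle\ge0.\tag{12}$$

The map $(\tau,y)\mapsto\tau\tanh(y/\tau)$ has bounded first and second derivatives on $\tau>1/2$. The quantities $\tau_j''$ and $\tau_j\vartheta_j''$ are bounded uniformly in $j$, and $h'$ and $\mathbf r$ are 1-Lipschitz. Hence the gradients of $P_0$ and of all $P_j$ are Lipschitz on their domains with an absolute constant $\kappa\ge12$, which does not depend on $\delta$. The piece $P_\infty$ is convex, and it is active only if $\|\mathbf x\|>R/2$.

A piece with $\tau_j$ near $1/2$ is below $1$ and so is inactive. Thus $\Phi_\ell+w$ is locally a maximum of finitely many of these functions. It follows that $\Phi_\ell$ is $23\mu$-Lipschitz and that $\Phi_\ell+\frac\kappa2\|\cdot\|^2$ is convex. The subdifferential $\partial\Phi_\ell$ is $(-1,\mathbf 0)$ plus the convex hull of the gradients of the active pieces.

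Define the Moreau envelope

$$\phi_\ell(\mathbf z)=\min_{\mathbf z'}\big\{\Phi_\ell(\mathbf z')+\kappa\|\mathbf z'-\mathbf z\|^2\big\}.$$

We use the following standard facts (see, e.g., [18]). The objective is $\kappa$-strongly convex. Its minimizer $\hat{\mathbf z}=(\hat w,\hat{\mathbf x})$ is the unique point with $2\kappa(\mathbf z-\hat{\mathbf z})\in\partial\Phi_\ell(\hat{\mathbf z})$, and it is 2-Lipschitz in $\mathbf z$. Moreover,

$$\nabla\phi_\ell(\mathbf z)=2\kappa(\mathbf z-\hat{\mathbf z})\in\partial\Phi_\ell(\hat{\mathbf z}).\tag{13}$$

In particular, $\|\mathbf z-\hat{\mathbf z}\|\le\mu$.

### 3) Properties 1 and 2

By (13), $\nabla\phi_T$ is $6\kappa$-Lipschitz and has norm at most $23\mu$. We have $\Phi_T(\mathbf 0)=1$, and $\Phi_T\ge1-4T$ for $w\le4T$. For $w>4T$, take a power of two $j\in(w/4,w/2]$. Then $j>T$ and $P_j=\tau_j>w$, so $\Phi_T>0$. This proves Property 1.

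Let $\ell$ be odd, so that $m_\ell=1$. Passing from $\Phi_{\ell-1}$ to $\Phi_\ell$ changes only $P_\ell$ and $P_0$. In both functions, $(P_\ell)_+\in[0,1076]$. The piece $P_0$ changes by at most $|y_\ell|-\sqrt{\chi_\ell(y_\ell)}\le2000$. Hence $|\Phi_\ell-\Phi_{\ell-1}|\le2000$. By strong convexity, the two minimizers satisfy $\kappa\|\hat{\mathbf z}-\hat{\mathbf z}'\|^2\le4000$. Now (13) gives Property 2.

### 4) Exposed indices

From here on, $a_j,\tau_j,\vartheta_j,y_j,\mathbf r$, and $M$ are evaluated at the minimizer $\hat{\mathbf z}$ for $\Phi_\ell$. Call $j>\ell$ *exposed* if it is present, $\vartheta_j>0$, and $\tau_j>M-1$.

*Claim: if $\ell\ge1$ and some $j>\ell$ is exposed, then $\mathbf z$ hits $\mathbf u_\ell$.*

Every present $i>\ell$ has $\tau_i=P_i\le M$. Suppose that $a_j>32m_j$. The index $i=j+m_j$ has $m_i\ge2m_j$, so

$$\tau_i-\tau_j\ge16\Big(\frac{a_j^2}{512m_j}-m_j\Big)\ge16.$$

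Then $\tau_i>M$, which is impossible.

Since $\vartheta_j>0$, we conclude that $0<a_j<2$. This gives $M<33$ and $\tau_j+15\le\tau_{j-1}\le48$. In particular, $\tau_{j-1}>M+14$, which forces $j-1=\ell$. From $P_\ell\le M$, we get $h(y_\ell)\ge14-48/20>11$, and so $y_\ell>5$. From $P_0,P_\infty<33$, we get $\|\Pi_\ell\hat{\mathbf x}\|\le33$ and $\|\hat{\mathbf x}\|\le R$.

It remains to pass from $\hat{\mathbf x}$ to $\mathbf x$. If $P_\ell$ is active, then $h(y_\ell)\le50$, so $\mu_\ell\le11$. Thus the $\mathbf x$-gradient of every active piece has a $\mathbf u_\ell$-component of size at most $11$ and a $\Pi_\ell$-projection of norm at most $2$. By (13) and $\kappa\ge12$, the point $\mathbf z$ hits $\mathbf u_\ell$. This proves the claim.

### 5) Property 3

It suffices to show that $\partial\Phi_T(\hat{\mathbf z})=\partial\Phi_\ell(\hat{\mathbf z})$, because $\hat{\mathbf z}$ is then also the minimizer for $\Phi_T$.

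If $\|\mathbf x\|>2R$, then $\|\hat{\mathbf x}\|>R+1$. In both functions, $P_\infty$ then exceeds $P_0,P_1,\dots,P_T$. The other pieces are common to the two functions.

In the second case, note that the $\Pi_\ell$-projection of each active $\mathbf x$-gradient is a nonnegative multiple of $\Pi_\ell\hat{\mathbf x}$. So (13) gives $\Pi_\ell\hat{\mathbf x}=\alpha\Pi_\ell\mathbf x$ for some $\alpha\in(0,1]$. Hence $|\langle\mathbf u_i,\hat{\mathbf x}\rangle|\le\eta$ for $\ell<i\le T$, and $P_0$ has the same value and gradient in both functions. Now let $i\in(\ell,T]$ be present.

- If $\vartheta_i=0$, then $\vartheta_i'=0$ as well. So $P_i$ has the same value and gradient in both functions.
- If $\vartheta_i>0$, the claim gives $\tau_i\le M-1$. So $P_i\le\tau_i+\eta/20<M$ in both functions.

The active pieces and their gradients therefore coincide.

### 6) Property 4

We first show that, for any $w$ and any $s>0$,

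$$\#\{j:\ s\le\tau_j\le2s\}\le1026.\tag{14}$$

For such a $j$, we have $m_j\ge s/1024$. Also, $w$ is within $\tau_j/8\le s/4$ of one of the endpoints $j$ and $j+256m_j$. Both endpoints are odd multiples of $m_j$, so an integer is an endpoint for at most two indices. They are also multiples of the least power of two that is at least $\max\{1,s/1024\}$. At most $513$ such multiples lie within $s/4$ of $w$. This proves (14).

Let $\ell=T$, and suppose that $\mathbf z$ does not hit $\mathbf u_T$. Call an active piece $P_j$ with $1\le j<\infty$ *steep* if $\tau_j\ge2M$ or $\vartheta_j=1$, and *rising* otherwise.

A rising piece has $1<a_j<64m_j$. It therefore has $\partial_wP_j\ge4$ by (11), and it forces $M>\tau_j/2>6$.

By the claim, an active piece with $j>T$ has $\tau_j=M$ and $\vartheta_j=0$. So steep pieces have $j\le T$. We show that, for an absolute constant $c_1$ independent of $\delta$,

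$$\sum_{j\text{ steep}}\mu_j^{-2}\le c_1^2.\tag{15}$$

- Suppose that $\tau_j\ge2M$. Then $h(y_j)\ge0.95\tau_j-M\ge0.45\tau_j$, so $\mu_j^2\ge\min\{0.9\tau_j,\mu^2\}$. Apply (14) to the dyadic ranges covering $[2,1024T]$. These pieces contribute $\mathcal O(1+\ln(eT)/\mu^2)=\mathcal O(1)$.
- The other steep pieces have $\vartheta_j=1$ and $M/1.05\le\tau_j<2M$. By (14), there are $\mathcal O(1)$ of them. Since $P_0\le M$, we have $y_j\ge-M$. If $y_j\le2$, then $|y_j|/\tau_j\le2.1$, so $\mu_j\ge\operatorname{sech}^2(2.1)/20$. If $y_j>2$, then $\mu_j\ge1$.

This proves (15).

Now suppose that $\|\nabla\phi_T(\mathbf z)\|<\delta$. By (13), there are convex weights $\lambda$ on the active pieces such that

$$\nabla\phi_T(\mathbf z)=\Big(-1+\sum_{1\le j<\infty}\lambda_j\partial_wP_j,\ \ \mathbf p-\sum_{j=1}^T\lambda_j\mu_j\mathbf u_j\Big),\qquad\mathbf p=\lambda_0\frac{\mathbf r}{P_0}+2\lambda_\infty\frac{\hat{\mathbf x}}{\|\hat{\mathbf x}\|}.$$

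Terms of inactive pieces are omitted here.

If $P_j$ is active and $1\le j\le T$, then $h(y_j)\le1076m_j$. So $y_j\le2000m_j$ and $\nu_j(y_j)\le\eta$. If $P_\infty$ is also active, then $2y_j/\|\hat{\mathbf x}\|\le8000T/R=\eta$. Hence $\langle\mathbf p,\mathbf u_j\rangle\le\eta$. It follows that

$$\Big(\sum_{j=1}^T\lambda_j^2\mu_j^2\Big)^{1/2}\le\delta+\eta\sqrt T=2\delta,\qquad\|\mathbf p\|\le3\delta.$$

By (15) and the Cauchy–Schwarz inequality, the steep pieces have total weight at most $2c_1\delta$. There are two cases.

- If no piece is rising, the $w$-component of the gradient is at most $-1+40c_1\delta$.
- If some piece is rising, then $M>6$. By (12), the two terms of $\mathbf p$ have a nonnegative inner product, and $\|\mathbf r\|/P_0\ge1/2$ if $P_0$ is active. Hence $\lambda_0+\lambda_\infty\le8\delta$. The rising pieces then have weight $1-\mathcal O(\delta)$, and the $w$-component is at least $3-\mathcal O(\delta)$.

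For a small enough absolute $\delta$, both cases contradict $\|\nabla\phi_T(\mathbf z)\|<\delta$. ∎

## Appendix C: Proof of Theorem 3

### 1) The instance

Let $I=K_0K_\Sigma$ be the total number of queries. For a small absolute constant $c_2$, set

$$t=\frac{K_0}{2X},\qquad T'=\lceil40X\rceil,\qquad T=2T'+2\le84X,\qquad\varepsilon^2=\frac{c_2C^*}\rho.$$

Since $L\Delta t/K_0=C^*/2$, definition (4) gives $H(t)\le2\sigma^2/(BC^*)$. This also holds if $t<1/K_{\max}$, where $H(t)=0$.

Draw the orthonormal vectors $\mathbf u_1,\dots,\mathbf u_T$ uniformly at random, and define

$$f(\mathbf z)=\frac{c_0\varepsilon^2}L\phi_T\Big(\frac{L\mathbf z}{c_0\varepsilon}\Big),\qquad F(\mathbf z;\boldsymbol\xi)=f(\mathbf z)+\langle\boldsymbol\xi,\mathbf z\rangle.$$

Here, $\boldsymbol\xi$ is a centered Gaussian vector with covariance $\frac{\sigma^2}{2D}\mathbf I$. By Property 1, $f$ is $L$-smooth. For small $c_2$, its initial gap is at most $\Delta$, and $\|\nabla f\|^2\le c_0\varepsilon^2\ln(eT)\le G^2/2$. Since $\sigma\le G$, Assumptions 2–5 hold.

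Let $\mathbf Q_n(\mathbf y)=(1+q_n)\mathbf y$ with probability $1/(1+q_n)$, in which case the message is *delivered*. Otherwise, let $\mathbf Q_n(\mathbf y)=\mathbf 0$. Then Assumption 1 holds.

After rescaling, a query returns $\nabla\phi_T$ plus Gaussian noise with covariance $\frac VD\mathbf I$, where $V=\sigma^2/(2B\varepsilon^2)$. For small $c_2$,

$$V\ge10^6c_0H(t).\tag{16}$$

Given $\mathbf u_1,\dots,\mathbf u_{j-1}$, the vector $\mathbf u_j$ is uniform on the unit sphere of a space of dimension at least $D-T\ge D/2$. The standard spherical cap bound gives, for any fixed $\mathbf v$ with $\|\mathbf v\|\le1$ and any $s>0$,

$$\Pr[\langle\mathbf u_j,\mathbf v\rangle\ge s\mid\mathbf u_1,\dots,\mathbf u_{j-1}]\le e^{-Ds^2/4}.\tag{17}$$

### 2) A run that reveals the directions one at a time

Give the $k$-th query of worker $n$ in global iteration $k_0$ the time $k_0-1+k/K_n$. The messages of that iteration are sent at time $k_0$, after the queries. Order all queries by time, breaking ties by worker index.

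The *staged run* keeps a stage $\ell$, which starts at $1$. If $\ell<T$ and a query hits $\mathbf u_\ell$, the stage increases by one. Each query is then answered by $\nabla\phi_\ell$ plus noise, using the updated stage.

Let $\mathcal G$ be the following event: for each $j\le T$, every query or output $(w,\mathbf x)$ chosen while the stage is below $j$ satisfies $\|\mathbf x\|>2R$ or $|\langle\mathbf u_j,\mathbf x\rangle|\le\eta$.

Such a point agrees with the corresponding point of a run whose stage is capped at $j-1$, and that run does not use $\mathbf u_j$. By (17),

$$\Pr[\mathcal G^c]\le2(I+1)T\exp\Big(-\frac{D\eta^2}{16R^2}\Big)\le\frac14.$$

The last inequality holds for large $c'$, since $R^2/\eta^2=\mathcal O(X^4)$ and $T\le84I$.

On $\mathcal G$, a query that raises the stage to $\ell$ cannot hit $\mathbf u_\ell$. By Property 3 and induction, the staged run then coincides with the true run. If in addition the final stage is below $T$, the output does not hit $\mathbf u_T$. Property 4 then gives $\|\nabla f(\mathbf x^*)\|\ge\delta\varepsilon$.

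We show below that the staged run reaches stage $T$ with probability at most $1/4$. The error averaged over the directions is then at least $\delta^2\varepsilon^2/2$. Some fixed choice of directions therefore proves the theorem.

### 3) Phases

For each of the $T'$ odd indices $j\in\{3,5,\dots,T-1\}$, *phase $j$* starts at the query that raises the stage to $j$. It ends at the query that raises the stage to $j+1$. A completed phase is

- *long* if it lasts for time at least $t$;
- *assisted* if $t<1+q_0$ and a multicast is delivered during it;
- *lucky* if it is neither long nor assisted.

There are at most $K_0/t=2X$ long phases. The expected number of delivered multicasts is $K_0/(1+q_0)$, so the expected number of assisted phases is at most $2X$.

We claim that each phase is lucky with probability at most $1/7$. Reaching stage $T$ requires completing all $T'$ phases, so the claim gives

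$$\Pr[\text{stage }T\text{ is reached}]\le\frac{4X}{T'}+\frac17<\frac14.$$

### 4) Proof of the claim

Condition on the seed, on $\mathbf u_1,\dots,\mathbf u_{j-1}$, and on the run up to the query that starts phase $j$, excluding its answer. Then $\mathbf u_j$ is still uniform on its sphere, and the later noises and deliveries are independent of this history.

The *window* consists of the starting query and all later queries and messages less than $t$ time units after it. Freeze the stage at $j$ throughout the window. This changes nothing up to the first query that hits $\mathbf u_j$.

We first bound how many window answers can influence one query.

*Case $t<1+q_0$.* Cut the window at the first delivered multicast, since a lucky phase must end before it. A query of worker $n$ then depends only on that worker's earlier window answers. There are at most $\lceil K_nt\rceil-1\le H(t)$ of them.

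*Case $t\ge1+q_0$.* In the window, worker $n$ makes at most $2K_nt$ queries and at most $2t$ uploads. Call the worker *heard* if one of these uploads is delivered. The expected number of window queries made by heard workers is at most

$$\sum_{n\in\mathcal N}2K_nt\min\Big\{1,\frac{2t}{1+q_n}\Big\}\le\sum_{n\in\mathcal N}2K_nt\,\frac{3t}{t+q_n}\le6H(t).$$

With probability at least $7/8$, this number is at most $48H(t)$. For any $n$, the server, the heard workers, and worker $n$ receive nothing from the other workers during the window. Together, they see at most $50H(t)$ window answers.

Now fix the delivery pattern, excluding the event of probability at most $1/8$ in the second case. Fix also one query in the window. It is produced by an adaptive procedure that receives at most $50H(t)$ answers of the form $\nabla\phi_j$ plus noise.

Let $\mathbb P_1$ be the joint law of $\mathbf u_j$ and these answers. Let $\mathbb P_0$ be the law when $\nabla\phi_{j-1}$ replaces $\nabla\phi_j$.

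Under $\mathbb P_0$, the query $(w,\mathbf x)$ is independent of $\mathbf u_j$. A hit implies that $\mathbf u_j$ has inner product at least $1/35$ with the unit vector along $\Pi_{j-1}\mathbf x$. So (17) gives $\mathbb P_0[\text{hit}]\le e^{-D/4900}$.

For two Gaussian laws with covariance $\frac VD\mathbf I$ whose means differ by $\mathbf b$, the likelihood ratio has second moment $\exp(D\|\mathbf b\|^2/V)$. We condition on $\mathbf u_j$ and apply this to the answers one at a time. By Property 2,

$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le\exp\big(50c_0H(t)D/V\big).$$

The Cauchy–Schwarz inequality and (16) now give

$$\mathbb P_1[\text{hit}]\le\exp\Big(-\frac D{9800}+\frac{25c_0H(t)D}V\Big)\le e^{-D/20000}.$$

A union bound over the queries shows that the phase is lucky with probability at most $1/8+Ie^{-D/20000}$. This is at most $1/7$ for large $c'$, which proves the claim and Theorem 3. ∎
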